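# Deciding and Minimizing Exact Semaphore Synchronization for Multi-Engine AI Accelerators

Claude

*Autonomous unpublished manuscript*

## Abstract

The engines of an AI accelerator order their instructions through semaphores. A semaphore allocation is *exact* if it lets each instruction issue precisely when its dependencies are satisfied. Sung et al. proved one allocation exact for a restricted class of dependencies in dynamically bounded loops. We show how to check other allocations and how to find one with the fewest semaphores. We assume in-order engines with a common control flow, trip counts chosen independently for each activation of a loop, and a deadlock-free dependency graph with constant distance vectors.

Exactness for all trip counts is decidable, and is coNP-complete at every fixed nesting depth of at least three. Semaphores may be shared, changed by constants, overwritten, and read modulo a word size. Wait conditions may use piecewise-linear arithmetic on loop and instruction counts.

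For unbounded counters with threshold waits and at most one positive constant increment per instruction, the minimum number of semaphores equals the dichromatic number of a computable interference digraph. With unit increments it equals the chromatic number.

The weaker requirement of never issuing too early is undecidable, even for three engines with two-bit semaphores and no registers. For increasing counters with nondecreasing thresholds, it is decidable (together with deadlock freedom) on precisely those wirings of the engines in which no shared semaphore can lie on a feedback cycle.

## 1 Introduction

An accelerator such as AWS Trainium runs one pipelined instruction stream per engine. The compiler enforces data dependencies by having producers update semaphores and consumers wait on them. When trip counts are known only at run time, the wait thresholds must be computed from loop counters.

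Sung, Shyamsunder, Zhang, Kroening and Choi [1] gave a barrier-free allocation for this setting, together with a demanding correctness criterion: the synchronized program must be bisimilar to its dependency graph. We call such an allocation *exact*. Their Lean proof establishes exactness for one scheme, which assigns a semaphore to each loop and engine, and for three forms of dependency.

Their per-engine scheme and their arithmetic optimizations are outside that proof. So are hand-written allocations, which are faster on several of their benchmarks. They identify two obstacles to such tuning: deciding which producers should have their own semaphore, and revalidating the result after each change. Recent kernel verifiers check for races or lost orderings (§9), but we know of none that decides exactness for all trip counts.

We show that the criterion of [1] is itself decidable. This is not a consequence of deciding race freedom, which turns out to be impossible. To find a race, one must know which states the allocation can reach, and shared semaphores can encode arbitrary computations in that set. To find the *first* departure from exactness, one only needs the states that the dependency graph can reach. These have an arithmetic description, even when the engines drift arbitrarily far apart.

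The same description tells us which producers can share a semaphore. It is enough to examine the moments when a consumer lacks a single retirement. At such a moment, the missing increment must outweigh everything that other producers may have added early. This condition reduces semaphore allocation to a digraph coloring problem.

Under the execution model of §4, our contributions are:

- **A decision procedure for exactness** (§5). It covers all constant distance vectors and all allocations with piecewise-linear guards, constant additions and assignments. It takes one query in existential linear integer arithmetic, of polynomial size at fixed nesting depth. We prove a matching coNP lower bound.
- **The minimum number of semaphores** (§6). For unbounded counters with threshold waits and at most one positive constant increment per instruction, we characterize all semaphore assignments that admit an exact allocation, and we construct the increments and thresholds.
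- **The decidability boundary for safety** (§7). For increasing counters with nondecreasing thresholds, we classify every wiring of the engines. We also show that safety is undecidable on finite synchronization hardware.

## 2 Motivating Example

Consider a loop in which two loads, $A$ and $B$, feed a multiplication $M$. The first load is double-buffered and the second is not. Subscripts are iteration numbers, and dependencies on iterations below 1 are dropped.

| Engine | Instruction | Depends on | Wait | Update at retirement |
|---|---|---|---|---|
| 0 | $A_i$ | $M_{i-2}$ | $s\ge 5i-10$ | add 1 to $s$ |
| 1 | $B_i$ | $M_{i-1}$ | $s\ge 5i-5$ | add 2 to $s$ |
| 2 | $M_i$ | $A_i,\ B_i$ | $s\ge 5i-2$ | add 2 to $s$ |

Each scheme in [1] uses three semaphores here, and $M$ must wait on two of them. The allocation in the table uses one semaphore and one wait per instruction, and it is exact.

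To see why it works for $M_i$, let $a,b,m$ count the retirements of $A,B,M$, so that $s=a+2b+2m$. Before $M_i$ issues, the dependencies give $m\le i-1$, $b\le i$ and $a\le i+1$. If either load is missing, then $s\le5i-3$. If both have retired, then $m=i-1$ and $s\ge5i-2$.

The unequal increments are necessary. With unit increments, $A_2$ could stand in for a missing $B_1$. Moreover, if $B$ is also double-buffered, no choice of increments and thresholds gives an exact allocation with even two semaphores. Section 6 derives these facts from a three-vertex digraph.

## 3 Background

### 3.1 Engines and Dependencies

We use the machine model of [1]. Each engine issues its instructions in order and retires them in order. Any number may be in flight.

A dependency consists of a producer $P$, a consumer $Q$, and a constant integer vector $\delta$ indexed by their common loops. Iterations are numbered from 1. An instance of $Q$ with common iteration vector $v$ has *target* $t=v-\delta$. If some $t_j\le0$, the dependency is satisfied at once. Otherwise it is satisfied when every instance of $P$ whose common iteration vector is lexicographically at most $t$ has retired. This is condition (1) of [1].

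### 3.2 Existential Presburger Arithmetic

An existential Presburger formula is a Boolean combination of linear inequalities over the integers, with some variables existentially quantified. All constants in this paper are written in binary. We use two published facts.

**Fact A** [2, 3]. Given a context-free grammar, one can compute in polynomial time an existential Presburger formula defining the set of letter-count vectors of its words.

**Fact B** [4, Ch. 17]. A feasible integer linear program has a solution of polynomial bit size. If its maximum is finite, the maximum is attained by such a solution.

By Fact B, satisfiability of existential Presburger formulas is in NP. Also, a nonempty set of integers defined by such a formula is either unbounded above or has a maximum of polynomial bit size.

## 4 Defining Exact Synchronization

### 4.1 Programs and Cuts

A *program* is a context-free grammar over an alphabet $\Sigma$, and its words are its *traces*. The letters in $\Sigma_e$ denote instructions of engine $e$. These sets are disjoint, and all remaining letters record control steps. One static instruction may be represented by several letters.

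All engines follow the same trace. An *instance* is a position of the trace that holds an instruction letter.

Structured programs have this form. A loop $\ell$ with body $B$ generates
$$
\mathit{enter}_\ell\ (\mathit{iter}_\ell\ B)^n\ \mathit{exit}_\ell .
$$
Each activation chooses its own $n$ between given constant bounds, and the upper bound may be infinite. A conditional is a pair of consecutive loops, one of which runs once while the other runs zero times. The whole program is a loop that runs once. Nesting depth counts all these loops.

An instance $x$ has two events, $\mathrm{iss}(x)$ and $\mathrm{ret}(x)$. A *cut* is a set of events that consists, for each engine $e$, of its first $\iota_e$ issues and its first $\rho_e\le\iota_e$ retirements. With $E$ engines, a cut is described by $2E$ integers. A *run* is a sequence of distinct events, every prefix of which forms a cut.

### 4.2 Count Terms

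Fix a trace $w$ of length $N$. For a weight function $\omega:\Sigma\to\mathbb Z$, let
$$
\mathrm{rank}_\omega(i)=\sum_{1\le j\le\min(i,N)}\omega(w_j).
$$
For nonnegative $\omega$, let $\mathrm{sel}_\omega(k)$ be the least $i\in[0,N]$ with $\mathrm{rank}_\omega(i)\ge k$, or $N+1$ if there is none. A set of letters stands for its indicator function.

*Count terms* are built from integer variables, constants and $N$. The operations are rank, sel, addition, multiplication by a constant, integer division by a positive constant, and if-then-else. *Count formulas*, which also serve as the conditions, are Boolean combinations of comparisons between terms. Repeated subexpressions are shared. This is what we mean by piecewise-linear arithmetic on counts.

The previous and next occurrences of a letter in $X$ are terms:
$$
\mathrm{prev}_X(i)=\mathrm{sel}_X(\mathrm{rank}_X(i)),\qquad
\mathrm{next}_X(i)=\mathrm{sel}_X(\mathrm{rank}_X(i)+1).
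$$
So are the monotone and trip registers of [1]:
$$
r_\ell(x)=\mathrm{rank}_{\mathit{iter}_\ell}(x),\qquad
\hat r_\ell(x)=r_\ell(x)-r_\ell(\mathrm{prev}_{\mathit{enter}_\ell}(x)).
$$
The test $w_x=a$ is $\mathrm{rank}_a(x)>\mathrm{rank}_a(x-1)$, and multiplication by a Boolean mask is an if-then-else.

More generally, suppose that a register is changed only by adding constants and by assigning terms. Its value is the term assigned last plus a difference of ranks, which is again a term. Terms therefore cover register code whose assignments have no cyclic data flow, once straight-line temporaries have been substituted away. This includes the wait values and cached partial sums of [1]. We measure an allocation by the size of its terms.

### 4.3 Allocations and Specifications

An *allocation* has finitely many integer semaphores with given initial values. For each instruction letter it provides:

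- a *guard*, which is a count formula in the position $x$ and the current semaphore values;
- for each of the two events and each semaphore, at most one *update*, which either adds an integer constant or assigns a count term in $x$.

An *execution* is a run in which every issue satisfies its guard. Retirements are unguarded. A guard can read $s\bmod 2^{32}$, so wraparound is included. A standalone wait or signal is treated as an instruction of the program.

An allocation is *deadlock-free* if, on every trace, every execution extends to one that contains all events.

A *counting allocation* starts its semaphores at zero and updates them only by adding positive constants at retirement. Each of its guards is a conjunction of *waits* $s\ge\theta(x)$, with $\theta$ a count term. The value of $s$ then depends only on the current cut $C$, and we write it $s(C)$.

A semaphore is *private* if at most one engine updates it, and *shared* otherwise. A threshold is *nondecreasing* if, on every trace, it does not decrease from one instance of its letter to the next.

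A *specification* is a deadlock-free counting allocation with private semaphores and nondecreasing thresholds. Its semaphores are only a way of describing an order, and they consume no hardware.

**Proposition 4.1.** Every deadlock-free dependency graph of §3.1 on a structured program can be converted into a specification with the same executions. The conversion takes polynomial time at fixed nesting depth.

Appendix A gives the conversion. It uses one semaphore per producer and records in each letter whether the target underflows. The same refinement of letters removes any mask that compares the trip counter of an enclosing loop with a constant.

**Definition 4.2.** An allocation $\mathcal A$ is *safe* for a specification $\mathcal S$ if, on every trace, each execution of $\mathcal A$ is an execution of $\mathcal S$. It is *exact* for $\mathcal S$ if they have the same executions on every trace.

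A state and an event determine the next state, so exactness is bisimilarity with issues and retirements observable. Compared with [1], we fold the local register steps into terms and omit the commit steps, which are the same on both sides.

## 5 The Decision Procedure

We first eliminate the trace, then the interleaving, and finally the history of the semaphores.

### 5.1 From Traces to Arithmetic

The first step is the standard technique of counting letters separately in finitely many segments of a word [3, 5].

**Lemma 5.1.** Given a program and a count formula $\varphi(\vec z)$, one can compute in polynomial time an existential Presburger formula defining
$$
\{\vec z:\ \varphi(\vec z)\text{ holds on some trace}\}.
$$

*Proof.* Introduce a variable for every subexpression. The arithmetic and Boolean operations have immediate Presburger definitions. The equation $i=\mathrm{sel}_\omega(k)$ is equivalent to
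$$
0\le i\le N+1\ \wedge\ \bigl(i=N+1\vee\mathrm{rank}_\omega(i)\ge k\bigr)\ \wedge\ \bigl(i=0\vee\mathrm{rank}_\omega(i-1)<k\bigr).
$$
This leaves $N$ and some number $m$ of applications of rank.

Consider traces whose positions carry tags from $\{0,\dots,m\}$ in nondecreasing order. They have a grammar of polynomial size, obtained by a product with an automaton of $m+1$ states. Fact A describes the possible numbers $n_{a,h}$ of letters $a$ with tag $h$. Set $N=\sum_{a,h}n_{a,h}$. For each application $z=\mathrm{rank}_\omega(i)$, require that for some $h\in\{1,\dots,m\}$,
$$
\sum_{a,\ h'<h}n_{a,h'}=\max(0,\min(i,N))
\qquad\text{and}\qquad
z=\sum_{a,\ h'<h}\omega(a)\,n_{a,h'}.
$$
The positions with tags below $h$ form a prefix. Hence any solution gives the true ranks on some trace. Conversely, given a trace, we obtain a solution by increasing the tag after each of the $m$ prefixes that the applications refer to. ∎

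### 5.2 From Executions to Cuts

For a counting allocation, call a cut *blocked* if nothing is in flight, some engine is unfinished, and the next instance of every unfinished engine has a wait that fails at the cut. A blocked cut need not be reachable.

**Lemma 5.2.** A counting allocation is deadlock-free if and only if no trace has a blocked cut. Deadlock freedom of counting allocations is in coNP.

*Proof.* A maximal incomplete execution ends in a blocked cut.

Conversely, let $C$ be blocked. The first event outside $C$ in an execution would have to issue the next instance of an engine that is unfinished in $C$. At that moment every semaphore is at most its value at $C$, so the guard fails. Thus no execution leaves $C$.

Being blocked is a count formula in the $2E$ coordinates, so Lemma 5.1 applies. ∎

A decreasing threshold is witnessed by two positions. Hence the requirements on a specification can themselves be checked in coNP.

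Call a cut $C$ *consistent* for a counting allocation if every wait of every instance issued in $C$ holds at $C$.

**Lemma 5.3.** For a counting allocation with nondecreasing thresholds:

1. A run is an execution if and only if all its prefixes are consistent.
2. Consistency is expressed by a count formula of polynomial size.

For a specification, in addition:

3. Consistent cuts are closed under union and intersection.
4. If $C\subseteq C'$ are consistent, one can pass from $C$ to $C'$ through consistent cuts, adding one event at a time.

*Proof.* (1) Issues leave the semaphores unchanged, and retirements never decrease them.

(2) Let $\omega_{s,e}$ give the increments that the letters of engine $e$ add to $s$. Then
$$
s(C)=\sum_e\mathrm{rank}_{\omega_{s,e}}\bigl(\mathrm{sel}_{\Sigma_e}(\rho_e)\bigr). \tag{1}
$$
Since thresholds are nondecreasing, it suffices to check the last issued instance of each letter $a\in\Sigma_e$. Its position is $\mathrm{prev}_a(\mathrm{sel}_{\Sigma_e}(\iota_e))$, where 0 means that there is none.

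(3) By deadlock freedom, every wait can be satisfied. A wait on a private semaphore therefore either always holds, or holds exactly when one particular retirement has occurred. So consistency is a conjunction of implications $\mathrm{iss}(x)\in C\Rightarrow\mathrm{ret}(y)\in C$. Unions and intersections preserve these implications.

(4) Let $D_0,D_1,\dots$ be the successive cuts of a complete execution. By (3), the cuts $C\cup(D_i\cap C')$ are consistent. They lead from $C$ to $C'$ and grow by at most one event at each step. ∎

### 5.3 A Single Query

An allocation may overwrite a semaphore, so its values can depend on the order of events. However, only the last assignment to each semaphore matters, and we can guess where it occurs.

**Theorem 5.4 (Exactness).** Given a program, a specification $\mathcal S$ and an allocation $\mathcal A$ as in §4, one can compute in polynomial time an existential Presburger formula that is satisfiable if and only if $\mathcal A$ is not exact for $\mathcal S$. Exactness is coNP-complete.

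For structured programs with deadlock-free dependency graphs, exactness is decidable, and it is coNP-complete at each fixed nesting depth of at least three.

*Proof of the upper bound.* Throughout, "consistent" refers to $\mathcal S$. A *witness* consists of a trace, a cut $C$, an instance $x$ that is next to issue on its engine at $C$, and one of the following for each semaphore $s$ of $\mathcal A$.

- **No assignment.** No event in $C$ assigns to $s$. Let $v_s$ be the initial value of $s$ plus the additions made by the events in $C$.
- **A last assignment.** There are cuts $B_s\subset B'_s\subseteq C$. The difference $B'_s\setminus B_s$ is a single event that assigns to $s$, and no event in $C\setminus B'_s$ assigns to $s$. Let $v_s$ be the assigned value plus the additions made by the events in $C\setminus B'_s$.

We require all the chosen cuts to be consistent and pairwise comparable under inclusion. We also require that exactly one of the following holds: the guard of $x$ in $\mathcal S$ at $C$, or the guard of $x$ in $\mathcal A$ at the values $v_s$.

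Additions and assignments within a cut are counted as in (1), using $\iota_e$ for issue events. The conditions on a witness thus form a count formula of polynomial size. By Lemma 5.1, it remains to show that a witness exists if and only if $\mathcal A$ is not exact.

Suppose that $\mathcal A$ is not exact. Take a shortest run that is an execution of only one of the two systems. Retirements are unguarded, so it has the form $\pi\cdot\mathrm{iss}(x)$, where $\pi$ is an execution of both. Let $C$ be the final cut of $\pi$. Let $B_s$ and $B'_s$ be the cuts just before and after its last assignment to $s$, if there is one. These cuts form a chain and are consistent by Lemma 5.3(1). The $v_s$ are the semaphore values after $\pi$. This is a witness.

Conversely, take a witness. By Lemma 5.3(4), some execution $\pi$ of $\mathcal S$ passes through all the chosen cuts and ends at $C$. If $\pi$ is not an execution of $\mathcal A$, then $\mathcal A$ is not exact. Otherwise the values of $\mathcal A$ after $\pi$ are the $v_s$, because additions commute. Then $\pi\cdot\mathrm{iss}(x)$ is an execution of exactly one system.

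Proposition 4.1 transfers the upper bound to dependency graphs.

*Proof of the lower bound.* Given a 3-CNF formula, build the following two-engine program.

1. Engine 0 executes $P$.
2. For each variable $u$, a conditional executes either $P_u$ or $P_{\neg u}$ on engine 0.
3. For each clause, two nested conditionals select one literal $l$. The selected branch executes an instruction on engine 1 that has a distance-zero dependency on $P_{\neg l}$.
4. Engine 1 executes $Q$, which has a distance-zero dependency on $P$.

The nesting depth is three. Give each producer its own semaphore and enforce each dependency directly, but omit the wait of $Q$.

A trace chooses a truth assignment and one literal from each clause. If a chosen literal $l$ is false, engine 1 waits for $P_{\neg l}$, which retires after $P$. The omitted wait is then redundant. If all chosen literals are true, every remaining threshold is zero, and $Q$ can issue before $P$ retires.

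The allocation is therefore exact if the formula is unsatisfiable, and unsafe otherwise. ∎

## 6 The Minimum Number of Semaphores

We now fix the program and the specification, and ask for the allocation. As in [1], the instruction streams are fixed and each instruction carries at most one update.

In a *plain allocation*, semaphores are unbounded and start at zero. Each static instruction $J$ either has no update or adds a constant $\mathrm{inc}(J)\ge1$ to one semaphore $\mathrm{sem}(J)$ at retirement. Each static instruction waits for a fixed set of semaphores to reach thresholds.

In this section, a threshold may be *any* function of the trace and the instance. Our lower bound therefore holds however many registers are available.

### 6.1 Releases

A *front cut* of an instance $x$ is a consistent cut at which $x$ is next to issue on its engine. It is *ready* if the specification allows $x$ to issue there.

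Ready cuts exist by deadlock freedom. They are closed under intersection: apply Lemma 5.3(3) to the cuts with and without $\mathrm{iss}(x)$. Let $C_x$ be the least ready cut. Since semaphores only grow, a front cut is ready if and only if it contains $C_x$.

A *release* is a triple $(x,C,y)$ on some trace, where $C$ is an unready front cut of $x$ and $C\cup\{\mathrm{ret}(y)\}$ is a ready one. In a release,
$$
C_x\setminus C=\{\mathrm{ret}(y)\}. \tag{2}
$$

**Lemma 6.1.** For every unready front cut $C$ of $x$, there is a release $(x,C^*,y)$ with $C\subseteq C^*$.

*Proof.* The cut $C\cap C_x$ is a front cut strictly inside $C_x$. Use Lemma 5.3(4) to pass from it to $C_x$. Let $\eta$ be the last event added, and put $C^-=C_x\setminus\{\eta\}$. Then $\eta\notin C$.

The front cut $C^-$ is unready by the minimality of $C_x$. Issues do not change the semaphores of the specification, so $\eta=\mathrm{ret}(y)$ for some $y$.

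Let $C^*=C\cup C^-$. This is a front cut by Lemma 5.3(3). It is unready because it lacks $\eta$. Adding $\eta$ gives the ready cut $C\cup C_x$. ∎

### 6.2 The Interference Digraph

Instruction $J$ *releases* instruction $I$ if there is a release $(x,C,y)$ in which $x$ is an instance of $I$ and $y$ is an instance of $J$. Let $\mathrm{Rel}(I)$ be the set of instructions that release $I$, and let $V=\bigcup_I\mathrm{Rel}(I)$.

Write $n_K(C)$ for the number of instances of instruction $K$ retired in $C$. For distinct $J,K\in V$, define the *lead*
$$
\lambda(J,K)=\sup\ \bigl(n_K(C)-n_K(C_x)\bigr).
$$
The supremum ranges over all releases $(x,C,y)$, on all traces, in which $y$ is an instance of $J$. By (2), each difference is nonnegative. The lead measures how many surplus retirements of $K$ can accumulate while a consumer lacks only an instance of $J$.

The *interference digraph* $H$ has vertex set $V$. It has an arc $J\to K$ whenever $\lambda(J,K)\ge1$. When $\lambda(J,K)=\infty$, it also has the reverse arc.

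The *dichromatic number* of a digraph is the least number of classes in a partition of its vertices into sets that induce acyclic subgraphs [6].

**Theorem 6.2 (Minimum semaphores).** Fix a program and a specification.

1. In every exact plain allocation, each $J\in V$ has an update, and each instruction $I$ waits on $\mathrm{sem}(J)$ for all $J\in\mathrm{Rel}(I)$.
2. An assignment of semaphores to $V$ extends to an exact plain allocation if and only if the instructions assigned to each semaphore induce an acyclic subgraph of $H$. The updates and waits listed in part 1 then suffice.
3. The assignment extends to one with unit increments if and only if no arc joins two instructions with the same semaphore.
4. The sets $\mathrm{Rel}(I)$ and all leads are computable in polynomial time with an NP oracle.

Thus the minimum number of semaphores in an exact plain allocation is the dichromatic number of $H$. With unit increments, it is the chromatic number of the undirected graph underlying $H$.

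*Proof. Necessity.* Take an exact plain allocation and a release $(x,C,y)$, where $y$ is an instance of $J$. Every consistent cut is reachable, so the allocation agrees with the specification at $C$, at $C\cup\{\mathrm{ret}(y)\}$ and at $C_x$.

Some wait of $x$ therefore fails at $C$ and holds once $y$ retires. Hence $J$ has an update, and this wait is on $s=\mathrm{sem}(J)$. This proves part 1.

The same wait holds at $C_x$, so $s(C)<s(C_x)$. By (2) and in-order retirement, $n_J(C)=n_J(C_x)-1$. The inequality $s(C)<s(C_x)$ is thus equivalent to
$$
\mathrm{inc}(J)>\sum_{K\ne J,\ \mathrm{sem}(K)=s}\mathrm{inc}(K)\,\bigl(n_K(C)-n_K(C_x)\bigr). \tag{3}
$$
Every summand is nonnegative. So if distinct $J,K\in V$ share a semaphore, then $\lambda(J,K)$ is finite and
$$
\mathrm{inc}(J)>\lambda(J,K)\,\mathrm{inc}(K).
$$
Increments therefore decrease strictly along every arc within a class. Each class is acyclic, and with unit increments it has no arcs.

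*Sufficiency.* Suppose that each class is acyclic. Leads within a class are finite, because an infinite lead creates a cycle of length two. In reverse topological order, define
$$
\mathrm{inc}(J)=1+\sum_{J\to K,\ \mathrm{sem}(K)=\mathrm{sem}(J)}\lambda(J,K)\,\mathrm{inc}(K). \tag{4}
$$
If the class has no arcs, all these increments are 1. Give no update to instructions outside $V$. Then (3) holds for every release.

Let an instance $x$ of $I$ wait for $s\ge s(C_x)$, for each semaphore $s$ assigned to a member of $\mathrm{Rel}(I)$. A ready cut contains $C_x$ and passes these waits. For an unready front cut $C$, Lemma 6.1 gives a release $(x,C^*,y)$ with $C\subseteq C^*$. The instance $x$ waits on the semaphore $s$ that $y$ updates, and (3) gives
$$
s(C)\le s(C^*)<s(C_x).
$$
That wait fails. The allocation and the specification thus enable the same events at every consistent cut. By induction on length, they have the same executions.

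*Computability.* By Lemma 5.3(2), being a release is expressed by a count formula. Each test $J\in\mathrm{Rel}(I)$ is therefore an NP query.

To compute a lead, we need not describe the least ready cut. Since $C_x$ minimizes $n_K$ among ready cuts, $\lambda(J,K)$ is also the supremum of $n_K(C)-n_K(C')$ over the same releases and *all* ready cuts $C'$ of $x$. By Lemma 5.1, this set of integers has an existential Presburger definition of polynomial size. By Fact B, one query decides whether it is unbounded, and binary search finds its maximum otherwise. ∎

### 6.3 Consequences

**The example.** In §2, the only positive leads are $\lambda(B,A)=\lambda(M,A)=1$. The digraph is acyclic, and (4) gives the increments in the table. Unit increments require two semaphores. If $B$ is also double-buffered, all six leads equal 1, and three semaphores are necessary.

**One semaphore per engine.** The lead between two instructions on the same engine is zero, by (2) and in-order retirement. Coloring by engine is therefore always valid. The theorem determines when fewer semaphores suffice.

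**Limits on waits.** Suppose that the hardware permits $b$ waits per instruction. We then also require each set $\mathrm{Rel}(I)$ to meet at most $b$ classes. Whether given semaphore and wait budgets admit an exact plain allocation is thus decidable by a finite search.

**Computing the thresholds.** The retirement counts of $C_x$ obey the usual vector-clock recurrence [7]. Start from the vector of the previous instance on the engine of $x$. For each retirement $\mathrm{ret}(y)$ that $x$ demands, take the componentwise maximum with the vector of $y$, advanced to include $y$ itself. Storing with each component that engine's accumulated contribution to each semaphore gives $s(C_x)$.

For the three dependency forms of [1], the demanded instance is among the last $k+1$ instances of its producer before $x$, where $k$ is the offset. Here each block is listed with offset-zero producers before their consumers. For those forms, each engine can therefore compute the thresholds with a number of registers independent of the trip counts.

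## 7 Deciding Safety

A programmer may accept some unnecessary waiting and ask only for safety. This weaker property is harder to check.

### 7.1 The Role of Shared Semaphores

A *wiring* is a finite set of engines together with *links* $(W,c)$, where $W$ is a set of engines and $c$ is an engine. An allocation *fits* the wiring if, whenever $c$ waits on a semaphore, some link $(W,c)$ has all the writers of that semaphore in $W$. A link may carry any number of semaphores.

Draw an edge $p\to c$ for each link $(W,c)$ and each $p\in W$. The wiring has *shared feedback* if there is a link $(W,c)$ with $|W|\ge2$ and a path, possibly empty, from $c$ to a member of $W$.

**Theorem 7.1 (Safety).** Fix a wiring, and consider counting allocations with nondecreasing thresholds that fit it.

1. If the wiring has no shared feedback, deciding whether an allocation is deadlock-free and safe for a given specification is in coNP.
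2. If it has shared feedback, this problem is undecidable. It remains so for allocations known to be deadlock-free, with unit increments, at most one wait and one update per instruction, and a specification with a single dependency.

*Proof of part 1.* Check deadlock freedom by Lemma 5.2. Assuming it holds, we claim that every cut $C$ consistent for the allocation is reachable.

Take a complete execution $\pi$, and order the strongly connected components of the wiring topologically. Execute the events of $C$ one component at a time, following the order of $\pi$ within each component.

Consider a wait by engine $c$ on $s$. If all writers of $s$ lie in earlier components, then $s$ already has the value $s(C)$, and the wait holds by consistency. Otherwise some writer lies in the component of $c$. There is no shared feedback, so it is the only writer. The wait then demands at most one particular retirement. That retirement belongs to $C$ and precedes the wait in $\pi$, so it has already occurred. This proves the claim.

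The allocation is therefore unsafe if and only if some cut is consistent for it but not for the specification. Lemmas 5.1 and 5.3 make this an NP query.

*Proof of part 2.* We reduce from halting of two-counter machines started at zero [8]. Let $R$ be the regular language of sequences of operations $\mathit{inc}_j,\mathit{dec}_j,\mathit{zero}_j$, for $j=1,2$, that label control paths from the initial state to the halting state. We may assume that $R$ is nonempty.

Call an occurrence of $\mathit{dec}_j$ *bad* if the prefix ending with it has more $\mathit{dec}_j$ than $\mathit{inc}_j$. Call an occurrence of $\mathit{zero}_j$ *bad* if that prefix has more $\mathit{inc}_j$ than $\mathit{dec}_j$. The machine halts if and only if some word of $R$ has no bad occurrence.

Choose a link $(W,c)$ with shared feedback and a shortest path $c=e_0\to\dots\to e_m$ ending in $W$. Only $e_m$ lies in $W$, so some engine $q\in W$ is off the path.

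The program starts with an instruction $P$ on $q$ and ends with an instruction $Q$ on $c$. The only dependency is from $P$ to $Q$. Between them, translate a regular expression for $R$ into loops and conditionals, with one block for each operation. When a block for operation $o$ is the $n$th block of the trace, it behaves as follows.

1. Each $e_h$ executes a *relay*. If $h>0$, the relay waits for $g_h\ge n$. If $h<m$, it increments $g_{h+1}$. If $h=m$ and $o$ is an increment or decrement, it increments a semaphore $s_o$.
2. Engine $c$ then executes a *test*. For $\mathit{dec}_j$, the test waits until $s_{\mathit{inc}_j}$ reaches the number of $\mathit{dec}_j$ among the first $n$ operations. For $\mathit{zero}_j$, it waits until $s_{\mathit{dec}_j}$ reaches the number of $\mathit{inc}_j$ among them. For $\mathit{inc}_j$, it does not wait.
3. Engine $q$ executes four instructions, which increment the four semaphores $s_o$.

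This allocation fits the wiring, and all its thresholds are nondecreasing counts.

It is deadlock-free. Engine $q$ never waits, so it finishes in every maximal execution. Its increments satisfy all the tests. Hence $c$ finishes, and so do $e_1,\dots,e_m$.

Until $P$ retires, $q$ contributes nothing. When $c$ is about to issue its $n$th test, it has issued $n$ relays. By induction along the path, every $e_h$ has issued at most $n$. Thus $s_o$ is at most the number of occurrences of $o$ among the first $n$ operations. Letting all these relays retire attains this bound. The test can therefore pass before $P$ retires exactly when the $n$th operation is not bad.

It follows that $Q$ can issue before $P$ retires, on some trace, if and only if the machine halts. ∎

Two engines suffice in part 2, with the single link $(\{0,1\},0)$. The construction uses unbounded counters, but with decrements these are unnecessary.

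**Theorem 7.2 (Finite hardware).** Safety is undecidable for deadlock-free allocations on three engines with six semaphores whose values always lie in $\{0,1,2\}$. This holds when every update adds $\pm1$ at retirement and every wait is $s\ge1$, so that the allocation uses no registers.

The proof is in Appendix B. Theorem 5.4 decides exactness for all the allocations in both undecidability results.

### 7.2 Consequences for Hand-Written Allocations

Shared feedback occurs in ordinary code, for example in a barrier built from an arrival counter. In such code, each wait is meant to be satisfied by particular increments. We can check that this is so without annotations.

Let $\mathcal A$ be a counting allocation, and let $\omega_s$ give the increments of $s$. For a wait $s\ge\theta(x)$, put $u(x)=\mathrm{sel}_{\omega_s}(\theta(x))$. This is the end of the shortest trace prefix that supplies the threshold. Adapting a term from [9], call $\mathcal A$ *well-synchronized* if it is deadlock-free and each such wait passes only after all increments of $s$ at positions up to $u(x)$ have taken effect.

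**Corollary 7.3.** For counting allocations with nondecreasing thresholds and arbitrary sharing, deciding whether an allocation is both well-synchronized and safe for a given specification is in coNP.

*Proof.* Form $\mathcal A'$ by splitting each semaphore $s$ into one private semaphore per writer $e$. Replace each wait on $s$ by waits on these semaphores, with the nondecreasing thresholds $\mathrm{rank}_{\omega_{s,e}}(u(x))$.

If $\mathcal A$ is deadlock-free, then $u(x)\le N$, so the new waits imply the old one. Hence $\mathcal A$ is well-synchronized if and only if both systems are deadlock-free and $\mathcal A$ is exact for $\mathcal A'$. Check this by Lemma 5.2 and Theorem 5.4.

In that case $\mathcal A'$ is a specification. By Lemma 5.3, it is safe if and only if each of its consistent cuts is consistent for the given specification. Every check is the negation of an NP query. ∎

A deliberately conservative allocation that uses resets or wraparound can be checked in the same way, provided the programmer supplies the intended specification $\mathcal A'$.

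The dependency graph can also be audited. Let a count formula $\chi(y,x)$ say that $y$ must retire before $x$ issues, for instance because their buffer accesses conflict. The graph misses such an ordering exactly when some pair satisfying $\chi$ has a consistent cut containing $\mathrm{iss}(x)$ but not $\mathrm{ret}(y)$. This is one further NP query.

## 8 Threats to Validity

**Execution model.** We assume in-order retirement and a trace common to all engines. The proof in [1] also allows engines to disagree on trip counts, and our results do not cover that case.

**Correlated trip counts.** A verdict of exactness holds for every trace of the grammar, and hence for any subset of them. A counterexample, however, may use trip counts that the real kernel never produces. Likewise, Theorem 6.2 gives the minimum for the set of traces that the grammar describes. Requiring repeated activations to use the same symbolic trip count makes exactness undecidable (Appendix C).

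**Arithmetic.** Count terms exclude products of two unbounded registers. Updates exclude the addition of a run-time value. Appendix C shows that this second restriction cannot be dropped, nor can the requirement that specification thresholds be nondecreasing.

**Cost.** Theorem 6.2 minimizes semaphores. Its allocations may need large increments, wide counters, or more register arithmetic than those of [1]. We have not implemented the procedures or mechanized the proofs, and we make no claim about solver time or kernel latency.

## 9 Related Work

**Barrier-free allocation.** The machine model, the dependency condition and the bisimulation criterion are due to Sung et al. [1]. They verify one compilation scheme for all its admissible inputs. We decide their criterion for each given program and allocation. Removing redundant synchronization from loops goes back at least to Midkiff and Padua [10].

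**Verification of accelerator kernels.** WEFT [9] verifies named-barrier kernels whose threads reduce to straight-line code. AccelSync [11] checks conflict orders after unrolling a fixed invocation. SentryWard [12] checks warp-specialized kernels through happens-before graphs, and TensorRace [13] infers closed-form occurrence counts to reason about barrier phases. Teal [14] validates declared synchronization protocols with an SMT solver. These systems treat hardware features that we omit. Our results concern completeness over unbounded dynamic trip counts, and they also rule out unnecessary waiting.

**Decidability of synchronization.** Yuki et al. [15] prove race detection undecidable for clocked X10 programs, using the polynomial counts that arise from symbolic loop bounds. Ganjei et al. [16] study safety for phaser programs with shared variables. The reductions of §7 use neither symbolic bounds nor branches on shared data. The monotonicity behind Lemma 5.2 is that of Thornley and Chandy's counters [17]. The lattice of consistent cuts and vector clocks are classical [7].

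**Equivalence versus inclusion.** Bisimilarity is known to be easier than simulation for several classes of systems [18]. Theorems 5.4 and 7.1 exhibit such a gap between two correctness criteria for a compiler pass.

**Allocation by coloring.** Theorem 6.2 is a counterpart of the interference-graph formulation of register allocation [19]. Directed arcs appear because a larger increment can absorb interference in one direction. The dichromatic number was introduced by Neumann-Lara [6]. We know of no earlier connection between it and semaphore allocation.

## 10 Conclusion

For in-order engines on a common trace, with independently chosen trip counts, exactness of an allocation built from count terms reduces to one arithmetic query. Among plain allocations, the valid ways to share semaphores are the acyclic colorings of a computable digraph. Safety alone is undecidable once shared semaphores can lie on feedback cycles. Forbidding unnecessary waits, which Sung et al. did for the sake of performance, thus also makes complete automatic verification possible.

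## A From Dependency Graphs to Specifications

*Proof of Proposition 4.1.* Give each producer $P$ a private semaphore that counts its retirements. Consider a dependency from $P$ to $Q$ with common loops $\ell_1,\dots,\ell_d$, outermost first. At an instance $x$ of $Q$, the target has components $t_j=\hat r_{\ell_j}(x)-\delta_j$.

**Underflow.** Split the iteration indices of each loop into consecutive ranges at the positive constants $\delta_j$ that occur for that loop. Annotate each nonterminal and instruction letter with the current ranges of its enclosing loops. The letter of $x$ then determines whether some $t_j\le0$. If so, that letter receives no wait for this dependency.

With $m$ dependencies and nesting depth $D$, this creates at most $(m+1)^D$ copies of each symbol. An activation of a loop consists of several complete ranges followed by part of another. Repetition counts given in binary are generated by repeated doubling, and unbounded repetition by a recursive rule. The new grammar therefore has polynomial size for fixed $D$. Terms over the old alphabet carry over by giving all copies of a letter the same weight.

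**The threshold.** Suppose that every $t_j\ge1$. Put $p_0=0$ and
$$
p_j=\mathrm{sel}_{\mathit{iter}_{\ell_j}}\bigl(r_{\ell_j}(p_{j-1})+t_j\bigr),\qquad
q_j=\mathrm{next}_{\mathit{exit}_{\ell_j}}(p_{j-1}).
$$
If $p_{j-1}$ starts iteration $(t_1,\dots,t_{j-1})$, then $q_j$ ends the activation of $\ell_j$ inside that iteration. This activation has a $t_j$th iteration exactly when $p_j<q_j$, and $p_j$ then starts it.

If $p_j>q_j$ for some $j$, let $T=q_j$ for the first such $j$. Otherwise let
$$
T=\mathrm{next}_{\{\mathit{iter}_{\ell_d},\,\mathit{exit}_{\ell_d}\}}(p_d).
$$
In both cases, the instances of $P$ before $T$ are precisely those whose common iteration vector is at most $t$. The required threshold is $\mathrm{rank}_P(T)$, a term with $O(d)$ subexpressions.

The common iteration vectors of $Q$ are lexicographically nondecreasing along the trace, and subtracting $\delta$ preserves that order. The threshold is therefore nondecreasing. The resulting waits state exactly the condition of §3.1. ∎

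## B Undecidability on Finite Hardware

*Proof of Theorem 7.2.* We reduce from Post's correspondence problem [20]. Given pairs $(u_i,v_i)$ of binary words, it asks whether some nonempty sequence of indices makes the two concatenations equal.

Use a sender, a receiver and a third engine. The semaphores are $d_0,d_1,d_\#,f,k,k'$. Initially $k'=1$ and the others are zero. To *raise* a semaphore is to add 1, and to *lower* it is to subtract 1. To *await* it is to wait for a value of at least 1. Each action is a separate instruction.

- To send $a$: raise $d_a$, await $k$, lower $d_a$, raise $f$, await $k'$, lower $f$.
- To receive $b$: await $d_b$, lower $k'$, raise $k$, await $f$, lower $k$, raise $k'$.

The program has a loop with at least one iteration. Each iteration chooses an index $i$, for which the sender sends the letters of $u_i$ and the receiver receives the letters of $v_i$. After the loop they send and receive $\#$, and the receiver executes $Q$. The third engine executes $P$ and then raises each of the six semaphores once. The only dependency is from $P$ to $Q$.

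Apart from the third engine's contribution, each semaphore is always 0 or 1. All values therefore lie in $\{0,1,2\}$. The third engine never waits, and once it finishes, all waits hold permanently. The allocation is thus deadlock-free.

Now consider executions in which $P$ has not retired. The sender and the receiver each have at most one of their semaphores high at any time. The sender's raises alternate between some $d_a$ and $f$. The receiver's alternate between $k$ and $k'$, where we count the initial value of $k'$ as raise 0.

The sender makes raise $j$ only after passing its wait $j-1$. The receiver makes raise $j$ only after passing its wait $j$. We claim that each passes its wait $j$ only while the other's raise $j$ is the current one.

Argue by induction on the execution. When an engine stands at its wait $j$, the preceding constraints and the induction hypothesis show that the other engine has made either $j-1$ or $j$ raises. By alternation, raise $j-1$ cannot satisfy this wait. The claim follows.

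Consequently, the receiver can pass the wait for its $n$th letter only if that letter equals the sender's $n$th letter. If all letters agree, both engines can finish. Since $\#$ occurs only at the ends, $Q$ can issue before $P$ retires if and only if the two concatenations are equal. ∎

## C Limits of the Decision Procedure

**Proposition C.1.** Exactness becomes undecidable under each of the following extensions:

1. specification thresholds may decrease;
2. an update may add a count term;
3. loops may be required to use the same symbolic trip count in every activation.

*Proof.* For parts 1 and 2, take the language $R$ from Theorem 7.1. Let one engine execute an instruction for each operation of a word in $R$, followed by $Q$. There is a count term $\mathit{bad}(x)$ that equals 1 at bad occurrences and 0 elsewhere.

For part 1, a second engine executes a single instruction that increments $s$. In the specification, each operation waits for $s\ge\mathit{bad}(x)$, and $Q$ waits for $s\ge1$. The allocation is the same, except that it omits the wait of $Q$.

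For part 2, the specification has no waits. In the allocation, each operation adds $\mathit{bad}(x)$ to $s$ when it issues, and $Q$ waits for $s\ge1$.

In both cases, the allocation is exact if and only if every word in $R$ has a bad occurrence, that is, if and only if the machine does not halt.

Part 3 follows the idea of Yuki et al. [15]. Let $f$ and $g$ be polynomials with nonnegative integer coefficients. Using one loop nest per monomial, with symbolic trip counts $\vec n$, execute one family of instructions $f(\vec n)$ times and another $g(\vec n)$ times. Guard a final instruction by the condition that the two counts differ, and let the specification have no waits. The allocation is exact if and only if $f=g$ has no solution in natural numbers, which is undecidable [21]. ∎
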